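# A Non-Binary Associative Memory on a High-Rate Expander of Large Girth Can Be Learned in Polynomial Time, Whatever Its Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider associative memories whose patterns lie in the null space of an unknown sparse matrix. If the graph of the matrix is an expander, a local rule corrects many errors, but the rule needs the sparse constraints and the learner sees only patterns. Earlier guarantees for learning these constraints assume a random graph and random weights.

We give a deterministic polynomial-time learning algorithm that needs neither assumption. Let the pattern degrees be at most $q$ and the constraint degrees lie between $2d/3$ and $d$, where $d/q$ exceeds a large absolute constant. Suppose that sets of up to $r$ pattern nodes expand by $0.9q$, and that the girth is at least a constant multiple of $\log(dm/r)/\log(d/q)$, where $m$ is the number of constraints. For every choice of non-zero real weights, the algorithm turns a noiseless spanning set of patterns into a network that corrects $r/2$ adversarial errors of any magnitude. The network is sparse apart from a small set of linear read-out neurons. The exponent of the running time does not depend on the degrees, and the patterns need not determine the matrix.

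## I. Introduction

An associative memory is trained on a set of patterns and must later restore them from corrupted copies. A Hopfield network [2] on $n$ neurons does this for at most linearly many random patterns. Kumar, Salavati and Shokrollahi [1], [3] obtained exponential capacity by taking the patterns from a subspace and storing sparse linear constraints that define it.

Their worst-case recall guarantee holds when the constraint graph is an expander. Their learning rule is not known to produce an expander, even when the subspace has one, and [1] turns to an average-case analysis for this reason. This leaves a basic question about the model. If the patterns admit an expander network, can a network of comparable strength be found from the patterns?

Exhaustive search for constraints of degree $d$ takes time $n^{\Theta(d)}$. Mazumdar and Rawat [4] gave a polynomial-time method for random graphs with independent sub-Gaussian weights and $O(n/\log n)$ constraints. With linearly many constraints, their method takes quasi-polynomial time.

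Arbitrary weights raise two further difficulties. First, the weights of a constraint may span many orders of magnitude. The edges visible in correlations need not form an expander, while the tiny weights matter for errors of unrestricted size. Second, exact cancellations can create sparse constraints that do not belong to the hidden graph. They can even make the hidden matrix impossible to identify.

We answer the question positively for all weights, provided that the expander has high rate, nearly equal constraint degrees and large girth (Theorem 11). The number of corrected errors is within a constant factor of what the expansion guarantees when the graph is known.

For random graphs, the result holds for all weights simultaneously, so the weights may be chosen after the graph (Corollary 12). At a constant rate close to one, it covers pattern degrees $q$ from order $\log n$ to $\exp(c\sqrt{\log n})$ and corrects $\Omega(n/q)$ errors. At higher rates, it covers degrees that are a small power of $n$. The learning algorithm works offline and in exact arithmetic. We do not claim that it is a neural rule, and we have not optimized the constants.

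Section II gives the model and discusses earlier work. Sections III and IV treat learning and recall. Section V states the resulting guarantees, and Section VI treats capacity over a finite alphabet. Section VII concludes. The appendices deal with random graphs and bit complexity.

## II. Problem Formulation and the Neural Model

### A. The Model

A matrix $W\in\mathbb R^{m\times n}$ defines a bipartite graph on $m$ constraint nodes and $n$ pattern nodes, with an edge for each non-zero entry. A constraint neuron computes the weighted sum of its neighbors and is *violated* if the sum is non-zero. We also allow some pattern neurons to be *read-out neurons*. These take no part in the iterative recall. At the end, each is set to a fixed weighted sum of the pattern neurons that did take part.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|$ for entrywise absolute value. The vector $x_T$ agrees with $x$ on $T$ and is zero elsewhere. Indicator vectors are written $\mathbf 1_j$ and $\mathbf 1_T$. A vector *meets* a set if its support does.

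### B. The Problem

*1) The learning phase:* We are given integer patterns spanning a subspace $V\subseteq\mathbb R^n$, and positive integers $q,d,\ell\le n$. We assume that an unknown matrix $W$ and an integer $1\le r\le m$ satisfy the following conditions.

- **A1.** Pattern nodes have degree at most $q$, constraint nodes have degree between $2d/3$ and $d$, and $\rho:=q/d\le10^{-14}$.
- **A2.** Every set $\mathcal E$ of at most $r$ pattern nodes has at least $0.9q|\mathcal E|$ neighbors.
- **A3.** The graph has no cycle of length at most $10\ell$, and $\beta:=d^{17}(1000\rho)^\ell\le r/m$.
- **A4.** $V$ is a subspace of $\ker W$ of codimension at most $\eta m$, where $\eta:=(225\rho)^\ell$.

Conditions A1–A3 concern only the graph. Condition A4 holds in particular when the patterns span $\ker W$. If $r\ge m/d^{O(1)}$, then A3 asks for girth $O(\log d/\log(d/q))$. This is a constant when $d\ge q^{1+\delta}$ for a fixed $\delta>0$.

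*2) The recall phase:* The network receives $x+e$, where $x\in V$ and $e$ has at most $r/2$ non-zero entries. Their positions and values are arbitrary. It must return $x$.

**Remark.** One cannot ask the learner to return $W$. If all pattern degrees are at least two, the weights can be chosen so that the rows add up to any prescribed vector $u$. A sparse $u$ is then a sparse constraint unrelated to the graph. If $u=\mathbf 1_j$, the weights in column $j$ can be changed freely, subject to a non-zero sum, without changing $\ker W$.

### C. Related Works

The model comes from [1], [3], where two errors are provably corrected on a given expander. Karbasi, Salavati and Shokrollahi [6] use overlapping clusters to correct linearly many random errors, without a guarantee on the structure of the learned graph. Chaudhuri and Fiete [7] construct expander Hopfield networks with exponentially many robust states. Lucas and Krotov [8] study the learning of random expander codes by memories with higher-order interactions.

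The closest results are those of Mazumdar and Rawat. In [5] they assume a null space property and recall by sparse recovery. In [4] they learn a random sparse matrix with independent sub-Gaussian weights. For $m=cn$ and $q=\Theta(\log n)$, they obtain quasi-polynomial learning time and $\Omega(n/\log^2n)$ errors. In that regime, with a much smaller $c$, Corollary 12 gives polynomial time and $\Omega(n/\log n)$ errors for every choice of weights.

The learning step of [4] is the dictionary learning method of Spielman, Wang and Wright [9]. That work, later work on complete dictionaries [10], and the semirandom model of [11] all rely on random coefficients. Finding a sparsest null space basis is hard in general [12]. Over the binary field, the presumed difficulty of finding moderately sparse checks underlies a cryptosystem [13].

Several of our tools are borrowed.

- Equalizing leverage scores is due to Forster [14]. Hardt and Moitra [15] use the alternative between such a scaling and a degenerate subset, and Kelner et al. [16] rescale by repeated halving.
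- Lemma 3 follows the matrix scaling proof of the rank bound for design matrices [17], [18], with a higher moment in place of the second.
- Algorithm 2 adapts the spectrally regularized alternating minimization of Chen, Koehler, Moitra and Yau [19]. Initialization from pairs appears in [9], [20].
- The recall rule is that of [22], [23], which builds on [21] and is also used in [4].

### D. Solution Overview

We rescale the coordinates so that none carries much of the norm of any constraint. The hidden constraints then become nearly orthogonal inside every tree-shaped neighborhood. This gives a rough approximation to almost every constraint, and alternating minimization makes the approximation exact.

The resulting list can omit true constraints and contain false ones. We cannot tell them apart, and we have no efficient test for expansion. The main new step therefore computes a small set of coordinates outside which *every* sparse constraint of $V$ is represented in the list. Outside this set, the list inherits the expansion of the hidden graph. The coordinates in a slightly larger set become read-out neurons.

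## III. Learning Phase

### A. Overview of the proposed algorithm

Let $U=V^\perp$, and let $f(A)$ be the dimension of the space of vectors in $U$ supported on $A$. By A4, $U$ contains the rows of $W$ and $\dim U\le\operatorname{rank}W+\eta m$. Put
$$\lambda=24\rho,\qquad c=25\rho,\qquad \varepsilon=15\sqrt\rho,\qquad \theta=10^{-5},\qquad \gamma=\theta/d,$$
so that $\eta=\varepsilon^{2\ell}$.

A family of vectors, or a matrix with these vectors as rows, is *tree-like* if each vector has at most $d$ non-zero entries, each coordinate is used by at most $q$ vectors, and the graph has no cycle of length at most $10\ell$. Scaling or deleting rows and columns preserves this property.

A set $Z$ of deleted coordinates and a positive diagonal matrix $D$ on its complement define a map $w\mapsto D(w|_{Z^c})$. We write $X$ for the image of $U$ and $P$ for the orthogonal projector onto $X$. The *normalized image* of a family in $U$ is the matrix whose rows are the non-zero images of its members, scaled to unit length.

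**Algorithm 1: Balancing.** The input is a set $Z$, which may be enlarged.

1. Compute an integer matrix $B$ whose rows are a basis of $U|_{Z^c}$. Set all $k_j=0$, and let $N$ be $d$ times the bit length of $\det(BB^T)$.
2. Let $D=\operatorname{diag}(2^{-k_j})$. If every $P_{jj}\le\lambda$, return $Z$ and $D$. Otherwise increase by one some $k_j$ with $P_{jj}>\lambda$.
3. Repeat step 2 until $N$ increases have been made. Then find a level set $A=\{j:k_j\ge t\}$ with $f(Z\cup A)-f(Z)>6\rho|A|$, add it to $Z$, and restart.

A non-zero $x\in X$ with support $T$ is *isolated* if $\|e_T\|\le\|e\|/20$ for every $e\in X$ orthogonal to $x$. Equivalently, $(P-xx^T/\|x\|^2)_{TT}\preceq I/400$. In that case the multiples of $x$ are the only vectors of $X$ supported on $T$.

The next algorithm takes a rational vector $u$ that is not orthogonal to $X$. Define
$$\mathcal A=\{w\in X:\langle w,u\rangle=1\},\qquad \|w\|_z^2=\sum_j(1-z_j)w_j^2,$$
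$$\mathcal Z=\Big\{z:\ 0\le z_j\le1,\ \ \sum_jz_je_j^2\le\|e\|^2/100\ \text{ for all }e\in X\cap u^\perp\Big\}.$$
By Cramer's rule, we can compute a polynomially bounded integer $\Lambda$ with the following property. If the vectors of $X$ supported on some set form a line that meets $\mathcal A$, then the intersection point has norm at most $2^\Lambda$, and its non-zero entries have magnitude at least $2^{-\Lambda}$. Let $\zeta=2^{-\Lambda}/8$.

**Algorithm 2: Refinement.**

1. Let $w$ be the shortest vector in $\mathcal A$.
2. Repeat $\Lambda+2$ times: choose $z\in\mathcal Z$ minimizing $\|w\|_z^2$ to within $\zeta^2$, and replace $w$ by the minimizer of $\|\cdot\|_z$ on $\mathcal A$.
3. If the vectors of $X$ supported on $\{j:|w_j|>2^{-\Lambda}/2\}$ form a line, return a generator. Otherwise return nothing.

Let $\Gamma(j)=\{l:|P_{jl}|\ge\gamma\}$, and let $\tilde P$ be $P$ with its entries of magnitude below $\gamma$ set to zero. The *seed* of an ordered pair $(j,j')$, possibly with $j=j'$, is the vector
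$$u_l=\operatorname{sign}(\tilde P_{jl})\sqrt{|\tilde P_{jl}\tilde P_{j'l}|},$$
where the square roots are computed with relative error at most $10^{-3}$.

**Algorithm 3: Learning.**

1. *Balance.* Run Algorithm 1 on the empty set. Call the returned set $Z_0$.
2. *Collect.* Run Algorithm 2 on every seed not orthogonal to $X$. Accept an output $x$ from $(j,j')$ if all of the following hold:
   - $x$ is isolated and has between $2d/3$ and $d$ non-zero entries;
   - $\|x-x_{\Gamma(j)}\|\le\|x\|/20$;
   - the vector $D^{-1}x$, extended by zero on $Z_0$, belongs to $U$.

   Let $\mathcal K$ consist of these extended vectors, keeping one from each line.
3. *Prune.* While $q+1$ members of $\mathcal K$ share a coordinate, or some members form a cycle of length at most $10\ell$, discard those members.
4. *Sweep.* Start with $Z=\emptyset$ and a zero counter at each coordinate. Repeat the following $d^2$ times.
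   - Run Algorithm 1 on $Z$. With $H$ the normalized image of $\mathcal K$, compute $R=2^\ell(P-H^TH)^\ell$.
   - For each $j\notin Z$, add $\min(1,\|R\mathbf 1_j\|^2)$ to its counter. Move $j$ into $Z$ if its counter is now at least one.
5. *Choose the read-out set.* For a set $A$, let $A^+$ be its union with the supports of all members of $\mathcal K$ that meet it. Start with $F=Z^{++}$. Call a member *dead* if it meets $F$, and *live* otherwise. While some $j\notin F$ belongs to more than $q/5$ dead members, add $j$ to $F$.

The live members are the constraint neurons of the learned network, and $F$ is its set of read-out neurons.

### B. Tree-like matrices

**Lemma 1.** *Let $H$ be tree-like, with unit rows and squared column norms at most $c$. Put $M=|H||H|^T-I$. Let $J$ be the set of rows within distance $4\ell$ of a given node, and let $|H|_J$ be the corresponding submatrix of $|H|$.*

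*Then $|H|_J=H_1+H_2$, where both terms are non-negative, the rows of $H_1$ have disjoint supports, and $\|H_2\|\le\sqrt c$. Moreover, $\||H|_J\|^2\le2$ and $\|M_{JJ}\|\le\varepsilon$. Every column of $(I-HH^T)^\ell$ has squared norm at most $\eta$.*

*Proof.* The ball of radius $5\ell$ about the given node is a tree. Root it at that node. Put in $H_2$ the entry joining each row of $J$ to its parent, and put the remaining entries in $H_1$. Each column has at most one parent, so the rows of $H_1$ have disjoint supports and $\|H_1\|\le1$. The columns of $H_2$ have disjoint supports, so $\|H_2\|\le\sqrt c$. Hence $\||H|_J\|^2\le2$.

Since $H_1H_1^T$ is diagonal, the non-negative matrix $M_{JJ}$ is bounded entrywise by $H_1H_2^T+H_2H_1^T+H_2H_2^T$. Its norm is therefore at most $2\sqrt c+c\le\varepsilon$.

Finally, $|I-HH^T|\le M$, and $M^k\mathbf 1_i$ is supported within distance $2k$ of row $i$. Rooting at row $i$ gives $\|M^\ell\mathbf 1_i\|\le\varepsilon^\ell$. ∎

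**Lemma 2.** *Suppose that every $P_{jj}\le\lambda$. Let $H$ be tree-like with $m'$ unit rows, all in $X$, and put $\Delta=P-H^TH$. Then the squared column norms of $H$ are at most $c$, and*
$$P=H^TH+L+\Delta^\ell,\qquad L=\sum_{k=1}^{\ell-1}H^T(I-HH^T)^kH,\tag{1}$$
$$\|\Delta^\ell\|_F^2\le\eta m'+\dim X-\operatorname{rank}H.\tag{2}$$
*The $(j,l)$ entry of $H^TH+L$ vanishes when $j$ and $l$ are at distance more than $2\ell$. If $x$ is supported within distance $2\ell$ of one node, then*
$$\big\||L||x|\big\|\le3\varepsilon\|x\|.\tag{3}$$

*Proof.* Let $c_j$ be the squared norm of column $j$, and let $y=H^TH\mathbf 1_j\in X$. Then $y_j=c_j$. The rows through $j$ are otherwise disjoint, so $\|y\|^2\le c_j^2+c_j$. Since $y_j^2\le P_{jj}\|y\|^2$, we get $c_j\le\lambda/(1-\lambda)\le c$.

We have $\Delta H^T=H^T(I-HH^T)$ and $H^TH=P-\Delta$. Thus $H^TH+L$ telescopes to $P-\Delta^\ell$, which proves (1).

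On the row space of $H$, the eigenvalues of $\Delta$ are $1-\nu$, where $\nu$ ranges over the non-zero eigenvalues of $HH^T$. On the orthogonal complement of this row space in $X$, they equal one. On $X^\perp$ they vanish. Lemma 1 now gives (2).

The claim about distances follows from the definition of $L$. For (3), use $|L|\le\sum_{k=1}^{\ell-1}|H|^TM^k|H|$. Only rows within distance $4\ell$ of the given node contribute, so Lemma 1 bounds the norm by $2\sum_{k\ge1}\varepsilon^k\|x\|\le3\varepsilon\|x\|$. ∎

### C. Balancing deletes few coordinates

**Lemma 3.** *Every set $A$ satisfies $f(A)\le3\rho|A|+2\eta m$.*

*Proof.* At most $3\rho|A|$ rows of $W$ have more than $d/3$ entries in $A$. Restrict the other rows to $A^c$, obtaining vectors $w_1,\dots,w_{m'}$ with at least $d/3$ non-zero entries each.

We claim that these vectors have a scaling to which Lemma 1 applies. Start with $D=I$, and let $H$ have rows $Dw_i/\|Dw_i\|$. Whenever a column of $H$ has squared norm above $c$, halve the corresponding entry of $D$. This multiplies $\prod_i\|Dw_i\|^2$ by at most $e^{-3c/4}$.

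Suppose that $N$ halvings have been made, $k_j$ of them at coordinate $j$. Bounding minima by averages gives
$$\sum_i\min_{j\in\operatorname{supp}w_i}k_j\le3\rho N.$$
The product is therefore at least a fixed positive number times $4^{-3\rho N}$. Since $3c/4>3\rho\ln4$, the process stops.

Each zero eigenvalue of $HH^T$ contributes one to $\|(I-HH^T)^\ell\|_F^2$. By Lemma 1, $\operatorname{rank}H\ge m'-\eta m$. Consequently
$$f(A)=\dim U-\dim(U|_{A^c})\le(m+\eta m)-(m-3\rho|A|-\eta m).\qquad∎$$

**Lemma 4.** *The level set required by Algorithm 1 always exists. If $Z$ is built from the empty set by calls to Algorithm 1 and by $s$ other insertions, then*
$$|Z|\le2s+d\eta m.\tag{4}$$

*Proof.* Let $\Phi=\det(BD^2B^T)$. By the matrix determinant lemma, an increase of $k_j$ multiplies $\Phi$ by $1-\frac34P_{jj}\le e^{-18\rho}$.

Suppose that no suitable level set exists after $N$ increases. Choose a basis of columns of $B$ greedily, in increasing order of $k_j$. It has exactly $f(Z\cup A)-f(Z)\le6\rho|A|$ elements in each level set $A$. Summing over the levels shows that the sum of $k_j$ over this basis is at most $6\rho N$. Since $B$ is integral, the Cauchy–Binet formula gives
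$$4^{-6\rho N}\le\Phi\le e^{-18\rho N}\det(BB^T).$$
Thus $6\rho N\le\ln\det(BB^T)$, contrary to the choice of $N$.

For (4), sum the increases in the monotone function $f$ and apply Lemma 3:
$$6\rho(|Z|-s)\le f(Z)\le3\rho|Z|+2\eta m.$$
Rearranging and using $1/\rho\le d$ completes the proof. ∎

### D. Convergence analysis

In this subsection and the next, $X$ and $P$ come from step 1 of Algorithm 3, and $H$ is the normalized image of the rows of $W$. By (2), (4) and A4,
$$|Z_0|\le d\eta m,\qquad\|\Delta^\ell\|_F^2\le2\eta m.$$
Let $Y_0=\{j:\|\Delta^\ell\mathbf 1_j\|\ge\gamma\}$. Then $|Y_0|\le2\cdot10^{10}d^2\eta m$. Call a row of $H$ *good* if it does not meet $Y_0$.

**Lemma 5.** *Every good row $h$ is isolated, and some scalar multiple of some seed is within distance $1/20$ of $h$.*

*Proof.* Let $h$ be row $i$, with support $S$. Use (1) to expand $(P-hh^T)_{SS}$. Each other row meets $S$ at most once, so together the other rows contribute a diagonal matrix of norm at most $c$. The contribution of $L$ has norm at most $3\varepsilon$, and that of $\Delta^\ell$ has norm at most $\gamma\sqrt d\le\theta$. The sum is below $1/400$, so $h$ is isolated.

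Next define
$$g_l=\sum_{j\in S}|h_j|\,|\tilde P_{jl}-h_jh_l|.$$
Thresholding can increase $|P_{jl}-h_jh_l|$ only when $l\in S$, and then by at most $\gamma$. Hence (1) gives the entrywise bound
$$g\le|H|^TM\mathbf 1_i+|L||h|+|\Delta^\ell||h|+\gamma\sqrt d\,\mathbf 1_S.$$
The four terms have norms at most $2\varepsilon$, $3\varepsilon$, $\theta$ and $\theta$. Thus $\|g\|\le10^{-4}$.

Draw $j$ and $j'$ independently from the distribution $(h_j^2)_{j\in S}$. Put
$$a_l=\tilde P_{jl}/h_j,\qquad a'_l=\tilde P_{j'l}/h_{j'},\qquad v_l=\operatorname{sign}(a_l)\sqrt{|a_la'_l|}.$$
The vector $v$ is a multiple of the unrounded seed of $(j,j')$. For each $l$, the variables $\alpha_l=|a_l-h_l|$ and $\alpha'_l=|a'_l-h_l|$ are independent with mean $g_l$. We claim that
$$(v_l-h_l)^2\le2\alpha_l\alpha'_l+6|h_l|(\alpha_l+\alpha'_l).\tag{5}$$
If both $\alpha_l$ and $\alpha'_l$ are below $|h_l|$, then $v_l$ lies between $a_l$ and $a'_l$. The left side is then at most $|h_l|(\alpha_l+\alpha'_l)$. Otherwise $|h_l|\le\alpha_l+\alpha'_l$, and (5) follows from
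$$(v_l-h_l)^2\le2(|h_l|+\alpha_l)(|h_l|+\alpha'_l)+2h_l^2.$$

Summing (5) and taking expectations gives
$$\mathbb E\|v-h\|^2\le2\|g\|^2+12\|g\|<1/625.$$
Some pair therefore has $\|v-h\|<1/25$. Rounding the square roots adds less than $1/100$. ∎

The seed says nothing about the smallest entries of $h$. The next lemma recovers them as well.

**Lemma 6.** *Let $h$ be an isolated unit vector. If a multiple of $u$ is within distance $1/20$ of $h$, then Algorithm 2 returns a multiple of $h$.*

*Proof.* Let $S$ be the support of $h$. Every $e\in X\cap u^\perp$ has $|\langle e,h\rangle|\le\|e\|/20$. By isolation,
$$\|e_S\|\le\|e\|/10\qquad(e\in X\cap u^\perp).\tag{6}$$
In particular, $\mathbf 1_S\in\mathcal Z$.

Put $h^*=h/\langle h,u\rangle$. Write two consecutive iterates as $w=h^*+e$ and $w'=h^*+e'$, and let $z$ be the vector chosen between them. Comparing $z$ with $\mathbf 1_S$ gives $\|w\|_z\le\|e\|+\zeta$. Hence $\|h^*\|_z\le2\|e\|+\zeta$.

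The minimizer $w'$ is orthogonal to $X\cap u^\perp$ in the weighted inner product. Using $z\in\mathcal Z$ and (6), we obtain
$$0.99\|e'\|^2\le\|e'\|_z^2=-\langle h^*,e'\rangle_z\le\|h^*\|_z\|e'_S\|\le\frac{(2\|e\|+\zeta)\|e'\|}{10}.$$
Thus $\|e'\|\le(\|e\|+\zeta)/4$.

The initial error is at most $\|h^*\|\le2^\Lambda$. The final error is therefore at most $4^{-\Lambda-2}2^\Lambda+\zeta<2^{-\Lambda}/2$, and step 3 selects exactly $S$. ∎

### E. Limiting the number of false constraints

**Lemma 7.** *After pruning, $\mathcal K$ is tree-like and has at most $2m$ members. It contains multiples of all but at most $2\ell d^{11}\eta m$ rows of $W$.*

*Proof.* A seed of $(j,j')$ is supported on $\Gamma(j)$. By Lemmas 5 and 6, step 2 therefore accepts every row of $W$ that avoids $Z_0\cup Y_0$. It misses at most $q(|Z_0|+|Y_0|)\le d^3\eta m$ rows.

Since $\sum_lP_{jl}^2=P_{jj}\le\lambda$, we have $|\Gamma(j)|\le\lambda/\gamma^2\le d^2$. Let $Y$ be the union of $Y_0$ and the supports of the rows of $H$ that are not good. Then
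$$|Y|\le(1+qd)|Y_0|\le10^{-3}d^4\eta m.$$
Call $j$ *clean* if $j\notin Y_0$ and $\Gamma(j)\cap Y=\emptyset$. By symmetry of $P$, at most $d^6\eta m$ coordinates are not clean.

We claim that every $x$ accepted from a pair $(j,j')$ with $j$ clean is a multiple of a row of $H$. Normalize $x$, let $T$ be its support, and put $T'=T\cap\Gamma(j)$ and $x'=x_{T'}$. The acceptance test gives
$$\langle x',Px'\rangle\ge\langle x',x\rangle^2=\|x'\|^4\ge0.995.$$
Since $j\notin Y_0$, Lemma 2 places $\Gamma(j)$ within distance $2\ell$ of $j$. Also, $T'$ avoids $Y_0$. Equations (1) and (3) now give
$$\|Hx'\|^2\ge0.995-3\varepsilon-\theta\ge0.99.$$
On the other hand, the decomposition of Lemma 1, rooted at $j$, gives
$$\|Hx'\|\le\max_h\|h_{T'}\|+\sqrt c,$$
where $h$ ranges over the rows. So some row $h$ has $\|h_{T'}\|\ge0.9$. This row meets $\Gamma(j)$, so it is good and hence isolated.

Let $S$ be the support of $h$, and put
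$$\kappa=\langle h,x\rangle,\qquad e=h-\kappa x,\qquad e'=x-\kappa h.$$
Isolation of $x$ gives $|\kappa|\ge0.85$. Both $e$ and $e'$ are supported on $S\cup T$ and have squared norm $1-\kappa^2$. Moreover, $e\perp x$ and $e'\perp h$. Therefore
$$|\kappa|(1-\kappa^2)=|\langle e,e'\rangle|\le\|e_T\|\|e'\|+\|e\|\|e'_S\|\le(1-\kappa^2)/10.$$
This forces $\kappa^2=1$ and proves the claim.

Call a member of $\mathcal K$ *false* if it does not come from a row of $H$. For each $j$, at most $d^4$ choices of $j'$ give a non-zero seed. So there are at most $d^{10}\eta m$ false members, and this is at most $m$ by A3.

The other members form a tree-like family. Each pruning operation thus removes at least one false member, and at most $\max(q+1,5\ell)\le d\ell$ members in total. The stated bounds follow. ∎

### F. Locating the missing constraints

Lemma 7 is not enough for worst-case recall. The missing rows could all pass through a few coordinates, with false members taking their places. We show that the sweep finds such coordinates.

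**Lemma 8.** *Let $b=\lfloor1/(50\rho)\rfloor$. For every set $S$ of at most $d$ coordinates, there is a subfamily $\mathcal B\subseteq\mathcal K$ of size at most $d/100$ with the following property. Every member outside $\mathcal B$ has at most $b$ coordinates in*
$$T=S\cup\bigcup_{x\in\mathcal B}\operatorname{supp}x.$$

*Proof.* Start with $\mathcal B$ empty, and keep adding members that have more than $b$ coordinates in the current $T$. Suppose that $\mathcal B$ reaches size $k=\lceil2d/b\rceil\le d/100$.

Define the *overlap* of a family as the sum of its support sizes minus the size of the union of its supports. By construction, $\mathcal B$ has overlap greater than $bk-d\ge bk/2$. Removing a member lowers the overlap by the number of coordinates it shares with the remaining members. Repeatedly remove members that share fewer than $b/2$ coordinates. This cannot exhaust $\mathcal B$.

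We are left with a non-empty family in which every member shares at least $b/2$ coordinates. Non-backtracking paths of length $2\ell$ from one member have distinct endpoints, by the girth condition. Hence
$$k\ge(b/2-1)^\ell\ge(1000\rho)^{-\ell}\ge d^{17},$$
a contradiction. ∎

**Lemma 9.** *At the end of the sweep, $|Z^{++}|\le\beta m/100$. Every $w\in U$ with at most $d$ non-zero entries satisfies at least one of the following:*

1. *$w$ is supported on $Z^{++}$;*
2. *setting the entries of $w$ on $Z^+$ to zero gives a non-zero multiple of a member of $\mathcal K$.*

*Proof.* **Size of the set.** In each round, let $H$ be the normalized image of $\mathcal K$. Taking images cannot increase a codimension, so Lemma 7 gives
$$\dim X-\operatorname{rank}H\le\dim U-\operatorname{rank}\mathcal K\le(1+2\ell d^{11})\eta m.$$
Using (2) and $\ell(0.9)^\ell\le4$, we obtain
$$\|R\|_F^2\le4^\ell(3+2\ell d^{11})\eta m\le16\beta m/d^6.$$
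In $d^2$ rounds, at most $16\beta m/d^4$ counters reach one. By (4), $|Z|\le33\beta m/d^4$. Thus
$$|Z^{++}|\le(1+qd)^2|Z|\le132\rho^2\beta m\le\beta m/100.$$

**A local representation of $w$.** Apply Lemma 8 to the support of $w$, obtaining $\mathcal B$ and $T$ with $|T|\le d^2/2$. We claim that $w$ agrees outside the final $Z$ with a linear combination of $\mathcal B$.

Suppose not. Since $Z$ only grows, in every round the image of $w$ lies outside the span of the images of $\mathcal B$. There is then a unit vector $v\in X$, supported on $T\setminus Z$, that is orthogonal to those images. Every other row of $H$ has at most $b$ entries in $T$. By Cauchy–Schwarz and Lemma 2,
$$\|Hv\|^2\le b\sum_{i,j}H_{ij}^2v_j^2\le bc\le\tfrac12.$$
Hence $\langle v,2(P-H^TH)v\rangle\ge1$. Jensen's inequality for $t\mapsto t^{2\ell}$ gives
$$1\le\|Rv\|^2\le\sum_{j\in T\setminus Z}\|R\mathbf 1_j\|^2.$$
The counters on $T$ therefore gain a total of at least one in each of the $d^2$ rounds. But every counter stays below two, so their sum is below $2|T|\le d^2$. This contradiction proves the claim.

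**The two alternatives.** Let $\mathcal B_0$ consist of the members that have a non-zero coefficient in this combination and do not meet $Z$. All other members that occur in the combination are supported on $Z^+$.

Two members of $\mathcal K$ share at most one coordinate. So each member of $\mathcal B_0$ has at least $2d/3-d/100>d/2$ coordinates that belong to no other member of $\mathcal B$. These coordinates lie in the support of $w$, and hence $|\mathcal B_0|\le1$.

If $\mathcal B_0$ is empty, $w$ is supported on $Z^+$. If $\mathcal B_0=\{x\}$, then $w$ agrees with a non-zero multiple of $x$ outside $Z^+$. The first alternative holds if $x$ meets $Z^+$, and the second holds if it does not. ∎

## IV. Recall Phase

**Algorithm 4: Recall.** Initialize the state $y$ with the query.

1. *Forward iteration.* Each live constraint $w$ sends $\langle w,y\rangle/w_j$ to each of its neighbors $j$.
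2. *Backward iteration.* If some neuron receives the same non-zero value from more than $q/2$ constraints, one such neuron subtracts this value from its state. Then return to step 1.
3. When no such neuron exists, set $y|_F=\Psi(y|_{F^c})$.

Here $\Psi$ is a fixed linear map with $\Psi(x|_{F^c})=x|_F$ for all $x\in V$. It is computed by linear algebra at the end of learning.

**Lemma 10.** *We have $|F|\le\beta m\le r$, and the map $\Psi$ exists. For every $\mathcal E\subseteq F^c$ with $|\mathcal E|\le r$, at least $0.6q|\mathcal E|$ live constraints meet $\mathcal E$ exactly once.*

*Proof.* First let $\mathcal E$ be any set of at most $r$ coordinates outside $Z^{++}$. By Lemma 9, each row of $W$ meeting $\mathcal E$ gives a member of $\mathcal K$ meeting $\mathcal E$. Distinct rows give distinct members, because two rows share at most one coordinate. By A2,
$$\mathcal E\text{ meets at least }0.9q|\mathcal E|\text{ members of }\mathcal K.\tag{7}$$

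At the start of step 5 of Algorithm 3, at most $q|Z^{++}|$ members are dead. Each addition to $F$ kills at most $0.8q$ more. Applying (7) to the first $s\le r$ additions gives
$$0.9qs\le q|Z^{++}|+0.8qs.$$
Thus $s\le10|Z^{++}|\le r/10$. The process stops before $r$ additions, and $|F|\le11|Z^{++}|\le\beta m$.

Now let $\mathcal E\subseteq F^c$ with $|\mathcal E|\le r$. At most $q|\mathcal E|$ edges leave $\mathcal E$ in the graph of $\mathcal K$. By (7), at least $0.8q|\mathcal E|$ members meet it exactly once. At most $0.2q|\mathcal E|$ of these are dead.

The same count in the graph of $W$ shows that every non-empty set of at most $r$ coordinates meets some row exactly once. Thus no non-zero vector of $V$ is supported on $F$. Restriction to $F^c$ is injective on $V$, so $\Psi$ exists. ∎

## V. Performance Analysis

### A. Arbitrary graphs satisfying the assumptions

**Theorem 11.** *Assume A1–A4, with arbitrary non-zero real weights on the edges. Algorithm 3 is deterministic and runs in time polynomial in $n$ and the bit length of the training set, with an absolute exponent.*

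*The learned network has at most $2m$ constraint neurons, each of degree at most $d$, and at most $\beta m$ read-out neurons. For every $x\in V$ and every $e\in\mathbb R^n$ with at most $r/2$ non-zero entries, Algorithm 4 maps $x+e$ to $x$ after at most $qr/2$ updates and one read-out step.*

*Proof.* The size bounds are Lemmas 7 and 10. The running time is checked in Appendix B.

Let $\mathcal E$ be the current set of incorrect coordinates outside $F$. Live constraints belong to $U$ and avoid $F$, so initially at most $qr/2$ of them are violated. An update satisfies more than $q/2$ violated constraints and affects fewer than $q/2$ others. The number of violated constraints therefore decreases strictly.

As long as $|\mathcal E|\le r$, Lemma 10 gives at least $0.6q|\mathcal E|$ violated constraints. Hence $|\mathcal E|\le5r/6<r$. An update changes $|\mathcal E|$ by at most one, so $|\mathcal E|\le r$ holds throughout.

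If $\mathcal E$ is non-empty, some $j\in\mathcal E$ is the only incorrect neighbor of at least $0.6q$ live constraints. All of them send it the value $y_j-x_j\ne0$, so an update is available. The iteration can thus stop only when $\mathcal E$ is empty. The read-out step then restores the coordinates in $F$. ∎

### B. Random graphs with adversarial weights

**Corollary 12.** *There is an absolute constant $C$ with the following property. Let each of $n$ pattern nodes independently choose $q$ distinct constraints uniformly from $m$. Put $\bar d=nq/m$, and suppose that*
$$\frac nm\ge C,\qquad q\ge C\log\frac nm,\qquad\bar d\ge C\log n,\qquad C(\log\bar d)^2\le\log m\,\log\frac nm.$$
*With probability $1-o(1)$ as $m\to\infty$, the following holds for every assignment $W$ of non-zero weights to the graph. From any integer patterns spanning $\ker W$, Algorithm 3 learns in polynomial time a network that corrects $m/(Cq)$ adversarial errors.*

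The proof is given in Appendix A. For a large constant $n/m$, the conditions allow $q$ from order $\log n$ to $\exp(\Omega(\sqrt{\log n}))$. For $n/m=q^\delta$ with fixed $0<\delta\le1$, they allow $q$ up to $m^{\Omega(\delta)}$.

**Remark.** For fixed $q>10$ and $d\ge10^{14}q$, a random $(q,d)$-regular graph satisfies A2 with $r=\Omega(n)$ with probability $1-o(1)$ [24]. It has no cycle below any given constant length with probability bounded away from zero [25]. On graphs with both properties, Theorem 11 corrects a constant fraction of errors.

## VI. Pattern Retrieval Capacity

Theorem 11 applies to every vector of $V$. We now check that A4 is compatible with exponentially many patterns over the alphabet $\mathcal Q=\{0,\dots,Q-1\}$ of [1].

**Theorem 13.** *Let $W$ satisfy A1–A3, with integer weights of magnitude at most $B$ and zero row sums. Let $Q=2a+1$ for an integer $a\ge(dB)^{1/\eta}$. Then the span of $\mathcal X=\mathcal Q^n\cap\ker W$ satisfies A4, and*
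$$|\mathcal X|\ge(Q/2)^{(1-3\rho)n}.$$

*Proof.* We use the theorem of Bombieri and Vaaler [26]. An integer $k\times n$ matrix $A$ of rank $k<n$ has $n-k$ independent integer null vectors whose maximum norms have product at most $\sqrt{\det(AA^T)}$.

Apply this to a row basis of $W$. The product is at most $(dB)^m$, so at most $\eta m$ of the vectors have maximum norm above $a$. The all-one vector belongs to $\mathcal X$, and adding $a$ times this vector to any of the remaining vectors gives an element of $\mathcal X$. This proves A4.

On $\{0,\dots,a\}^n$, the map $x\mapsto Wx$ takes at most $(dBa+1)^m\le(a+1)^{2m}$ values. Some fiber therefore has at least $(a+1)^{n-2m}$ elements. Subtracting one fixed element of the fiber and adding $a$ to every coordinate embeds it in $\mathcal X$. Finally, A1 gives $2m\le3\rho n$. ∎

All these patterns are learned from a spanning subset of at most $n$ of them. When $q$, $d$, $\ell$ and $B$ are fixed, $Q$ can be chosen independently of $n$.

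## VII. Conclusions and Future Works

For high-rate expanders of large girth with nearly equal constraint degrees, the existence of a sparse network is enough to make the memory learnable in polynomial time. The weights need not be random, bounded, generic or identifiable.

Several questions remain. We do not know whether expansion alone suffices, without the rate and girth conditions. The read-out neurons may have dense connections, and it would be useful to remove them. Finally, we assume noiseless training patterns and use semidefinite programming. An online neural rule with a comparable guarantee remains to be found.

## Appendix A: Random Graphs

We prove Corollary 12. Put $d=\lfloor1.2\bar d\rfloor$ and $r=\lfloor m/(10^5q)\rfloor$. Let $\ell$ be the least integer with $(1000q/d)^\ell\le d^{-19}$. For large $C$, we have $q/d\le10^{-14}$ and $\ell=O(\log d/\log(n/m))$. The last hypothesis then gives $d^\ell\le m^{1/1000}$. Also, $\beta\le d^{-2}\le r/m$.

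**Degrees.** Chernoff's inequality and $\bar d\ge C\log n$ show that all constraint degrees lie in $[0.8\bar d,1.2\bar d]$ with probability $1-o(1)$. This gives A1.

**Expansion.** Fix $k\le r$ and put $t=m/(qk)\ge10^5$. Expose the edges of $k$ pattern nodes one at a time. Each edge repeats an earlier constraint with conditional probability at most $2/t$. Since $n/k=\bar dt$, the probability that some $k$-set has fewer than $0.95qk$ neighbors is at most
$$\big(e\bar dt\,(40e/t)^{q/20}\big)^k\le t^{-k}.$$
The inequality holds because $q$ is at least a large multiple of $\log\bar d$. The sum of these bounds over $k\le r$ is $o(1)$.

**Short cycles.** Any $s$ specified edges are present with probability at most $(q/m)^s$. The expected number of cycles of length $2k$ is thus at most $(q\bar d)^k\le d^{2k}$. With probability $1-o(1)$, at most $\sqrt m$ constraints lie on cycles of length at most $10\ell$. Delete them, and call the remaining matrix $W'$, with $m'$ rows.

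If a pattern node lost three neighbors, there would be a connected subgraph with $v\le31\ell$ nodes and $v+1$ edges. Such a subgraph is a tree with two additional edges. The expected number of them is at most
$$\sum_{v\le31\ell}2\cdot4^vv^4n^v(q/m)^{v+1}\le d^{200\ell}/m=o(1).$$
So with probability $1-o(1)$, each pattern node loses at most two neighbors. Since $0.95q-2\ge0.9q$, the matrix $W'$ satisfies A1–A3.

For any weights, $\ker W$ has codimension at most $\sqrt m$ in $\ker W'$. Since $\eta\ge d^{-\ell}\ge m^{-1/1000}$, this is at most $\eta m'$, and A4 holds. All the events used depend only on the graph. Theorem 11, applied to $W'$, completes the proof. ∎

## Appendix B: Bit Complexity

A rational basis of $U$, integer bases of its restrictions, and the values of $f$ are computed by Gaussian elimination. Each call to Algorithm 1 restarts at most $n$ times and makes polynomially many halvings between restarts. Each restart uses the original basis of $U$, so $D$ and $P$ always have polynomial bit length.

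In Algorithm 2, let $\Pi$ be the rational projector onto $X\cap u^\perp$. The set $\mathcal Z$ is defined by the box constraints and $\Pi\operatorname{diag}(z)\Pi\preceq I/100$. It contains a cube of side $1/100$ and has a polynomial-time separation procedure. The ellipsoid method [27] therefore finds a feasible point within $\zeta^2/2$ of the optimum in polynomial time.

Let $w_0$ be the initial vector. The weighted orthogonality condition gives $0.99\|w-w_0\|\le\|w_0\|$ for every iterate $w$, so $\|w\|\le3\|w_0\|$. Rounding $z$ down preserves feasibility. Thus we may round to one fixed grid of polynomial bit length, at an additional cost of at most $\zeta^2/2$. The next iterate depends only on $z$, $X$ and $u$, so bit lengths do not accumulate.

There are at most $n^2$ seeds. Isolation is a rational semidefiniteness test, and short cycles are found by breadth-first search. In the sweep, $H^TH$ is a sum of rational matrices $xx^T/\|x\|^2$, so no square roots are needed. Since $d,\ell\le n$, the matrix powers and the counters can be computed exactly in polynomial time.
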